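# Counting Neumann–Neumann steps in the non-local exchange of two-dimensional generalized optimized Schwarz methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Claeys and Atchekzai evaluate the exchange operator of the generalized optimized Schwarz method by $k$ steps of a recycled conjugate gradient with a one-level Neumann–Neumann preconditioner. We determine how small $k$ can be, over all subdomain-wise hermitian positive definite impedances. We treat the 2D Helmholtz equation in exact arithmetic, with $\mathbb P_1$ elements on quasi-uniform meshes, a fixed wave number and a fixed polygonal partition having an interior cross-point. Mesh-uniform convergence for all data requires $k\gtrsim\log\log(1/h)$, and an explicit impedance attains this order with no truncation error. If at most four subdomains meet at interior points and two at boundary points, the best skeleton inf-sup constant compatible with an exact exchange in $k$ steps has order $|\log h|^{-1/(2k-1)}$.

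## Introduction

The generalized optimized Schwarz method of Claeys and Parolin [7] solves harmonic wave problems at a rate independent of the mesh width $h$, even when the partition has cross-points. The price is a non-local exchange operator $\Pi$, each application of which requires a global positive definite solve. Claeys and Atchekzai [6] replace this solve by $k$ steps of the preconditioned conjugate gradient method (PCG), started from the previous result. With a one-level Neumann–Neumann preconditioner, they observe on a fixed mesh that very few steps suffice.

Their convergence criterion involves the inf-sup constant $\gamma_h$ of the skeleton equation and the condition number of the preconditioned exchange problem. Both depend on the impedance, which the user is free to choose. We ask whether a good impedance can keep $k$ bounded without losing mesh-uniform convergence, and if not, what the least possible growth of $k$ is.

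The closest earlier results leave this open. The local exchange is known to be discontinuous in trace norms at cross-points, which motivated the non-local one [4, 7]; see also [12], and [3] for a related defect of the Neumann–Neumann iteration. Brenner and Sung [2] proved that the squared logarithm in the Neumann–Neumann condition number is sharp for the Laplacian. That result concerns one operator, and a large condition number does not force PCG to be slow. The recent work [5] accelerates the outer iteration and takes $\Pi$ as exact.

We work in two dimensions, with $\mathbb P_1$ elements on quasi-uniform meshes, a fixed wave number and a fixed partition with an interior cross-point. Impedances are subdomain-wise and hermitian positive definite, and otherwise arbitrary. A partition has *low valence* if at most four subdomains meet at any interior point and at most two at any boundary point. We prove three results.

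1. If $n$ outer iterations of the algorithm of [6] gain one digit for all data, then $n^2k\gtrsim\log|\log h|$. An explicit impedance achieves $n\lesssim1$ with $k\lesssim\log|\log h|$, and its exchange is exact (Theorem 8.1).
2. If $k$ PCG steps always halve the error of the exchange problem, then $\gamma_h\lesssim|\log h|^{-1/(2k-1)}$. For low valence this is attained for every $k$, with PCG exact after $k$ steps (Theorem 7.2). For any valence, the best $\gamma_h$ compatible with the local exchange has order $1/|\log h|$ (Corollary 7.3).
3. When $\gamma_h$ is bounded below, the criterion of [6] always demands $k\gtrsim|\log h|$, whereas $O(|\log h|^{1/2})$ steps always suffice. For a single exchange and low valence, the square root is attained by some impedance (Proposition 7.4).

The lower bounds are worst cases over right-hand sides and initial guesses, and they concern the Neumann–Neumann preconditioner with multiplicity weights. All statements are asymptotic in $h$ and assume exact arithmetic. We count PCG steps, not the cost of applying the impedance.

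## 1. Wave problem and decomposition of the domain

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon and $\kappa>0$. We consider
$$\Delta u+\kappa^2u=0\ \text{ in }\Omega,\qquad \partial_nu-\mathrm i\kappa u=f\ \text{ on }\partial\Omega .$$
The domain is split into non-overlapping Lipschitz polygons $\Omega_1,\dots,\Omega_J$, with boundaries $\Gamma_j$ and skeleton $\Sigma=\bigcup_j\Gamma_j$. We assume throughout that:

- $\kappa$ and the partition do not depend on $h$;
- some interior point of $\Omega$ lies on at least three of the $\Gamma_j$;
- the problem is discretized with $\mathbb P_1$ elements on shape-regular, quasi-uniform triangulations that resolve the partition, with maximal diameter $h\le h_0$.

Here $h_0$ is sufficiently small. In particular the discrete problem is uniformly inf-sup stable [7, Rem. 1.4]. The number $h_0$, the constants $C$ and those hidden in $\lesssim,\gtrsim,\simeq$ depend only on $\kappa$, the partition and the mesh regularity. They never depend on $h$, the impedance or an iteration count.

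Let $V$ be the space of finite element traces on $\Sigma$. Let $\mathbb V=\prod_jV_h(\Gamma_j)$ and $\mathbb V(\Omega)=\prod_jV_h(\Omega_j)$ be the products of the local spaces, the latter with the norm
$$\|u\|_{H^1}^2=\sum_j\|\nabla u_j\|_{L^2(\Omega_j)}^2+\kappa^2\|u_j\|_{L^2(\Omega_j)}^2 .$$
Nodal bases identify these spaces and their duals with spaces of complex vectors. We write $\|v\|_W^2=v^*Wv$ for a hermitian positive definite (HPD) matrix $W$.

Let $B:\mathbb V(\Omega)\to\mathbb V$ be the trace map, and let $R=(R_1,\dots,R_J):V\to\mathbb V$ be the restriction to the $\Gamma_j$. We set
$$X=\operatorname{range}R,\qquad [v]_W=\min_{x\in V}\|v-Rx\|_W .$$
Finally, $A$ is the block-diagonal matrix defined by
$$w^*Au=\sum_j\int_{\Omega_j}(\nabla u_j\cdot\nabla\overline w_j-\kappa^2u_j\overline w_j)-\mathrm i\kappa\int_{\Gamma_j\cap\partial\Omega}u_j\overline w_j .$$

## 2. Skeleton formulation and approximate exchange

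An *impedance* is any HPD matrix $T=\operatorname{diag}(T_1,\dots,T_J)$ on $\mathbb V$. It defines
$$L=R^*TR,\qquad \Pi=2TRL^{-1}R^*-I,\qquad S=I+2\mathrm iTB(A-\mathrm iB^*TB)^{-1}B^* .$$
The skeleton equation is $(I+\Pi S)q=g$. In the norm $\|\cdot\|_{T^{-1}}$, the operator $\Pi$ is an isometry and $S$ is a contraction, and $I+\Pi S$ is invertible [4; 6, §§3, 4, 7]. Hence
$$\gamma_h=\inf_{q\ne0}\frac{\|(I+\Pi S)q\|_{T^{-1}}}{\|q\|_{T^{-1}}}\in(0,2].$$

Let $M=(R^*R)^{-1}R^*$ be the map that averages the copies of each nodal value. The one-level Neumann–Neumann preconditioner [13, §6.2] is
$$P=MT^{-1}M^*=\sum_jR_j^*D_jT_j^{-1}D_jR_j,\tag{1}$$
where $D_j$ is the diagonal matrix of inverse multiplicities.

We denote the eigenvalues of $PL$ by $\lambda_1\ge\lambda_2\ge\dots\ge\lambda_{\min}$. As is standard in substructuring (see [11]), we study them through the averaging map: they are the squared singular values of $M:(\mathbb V,\|\cdot\|_T)\to(V,\|\cdot\|_L)$. Moreover
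$$\|x\|_{P^{-1}}^2=\min\{\|v\|_T^2:\ Mv=x\},\tag{2}$$
and the choice $v=Rx$ shows that $\lambda_{\min}\ge1$.

Given a right-hand side $b$ and an initial guess $x_0$, let $d=L^{-1}b-x_0$ be the initial error. The correction $\mathrm{PCG}_k(x_0,b)-x_0$ is the $L$-orthogonal projection of $d$ onto $\operatorname{span}\{PLd,\dots,(PL)^kd\}$. For $\alpha\in(0,1)$, the algorithm of [6] reads
$$\begin{aligned}p^{(n+1)}&=\mathrm{PCG}_k(p^{(n)},R^*Sq^{(n)}),\\ q^{(n+1)}&=((1-\alpha)I+\alpha S)q^{(n)}-2\alpha TRp^{(n+1)}+\alpha g.\end{aligned}\tag{3}$$
The sufficient condition for convergence given there is
$$2\left(\frac{\sqrt{\lambda_1/\lambda_{\min}}-1}{\sqrt{\lambda_1/\lambda_{\min}}+1}\right)^k<\big(\alpha(1-\alpha)\gamma_h^2/4\big)^2.\tag{4}$$

## 3. Coordinates adapted to cross-points

We first construct coordinates in which both the trace norm and the averaging $M$ are explicit. The *vertices* are the corners of the $\Omega_j$. They cut $\Sigma$ into open segments, the *edges*. Each vertex $c\in\Gamma_j$ is an endpoint of exactly two edges of $\Gamma_j$.

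Fix $\delta>0$ smaller than a quarter of the shortest edge, and put $r_i=2^{-i}\delta$. Let $N$ be the largest integer with $r_{2N}\ge4h$, so that $N\simeq|\log h|$.

Consider an edge $e$, parametrized by the distance $r$ to an endpoint $c$. For $0\le i\le2N$ let $\hat r_i$ be the last node not exceeding $r_i$, so that $\frac34r_i<\hat r_i\le r_i$. To $v\in V_h(\overline e)$ we attach
$$y=v(c),\qquad a=(a_\ell)_{\ell=1}^N,\qquad a_\ell=\text{mean of }v\text{ over }I_\ell=[\hat r_{2\ell},\hat r_{2\ell-1}].$$
Conversely, let $f_{a,y}\in V_h(\overline e)$ vanish for $r\ge\hat r_0$, equal $a_\ell$ on $I_\ell$, and be affine on the gaps in between. Let it equal $a_N$ at the nodes of $(0,\hat r_{2N}]$ and $y$ at $r=0$.

If $(a',y')$ are the data at the other endpoint, then
$$v=z+f_{a,y}+f_{a',y'},$$
where $z$ has zero end values and zero means on all $2N$ intervals. This is a linear change of coordinates, and $(z,a,a')$ depends only on the nodal values inside $e$.

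An element of $V$ thus has one coordinate $z$ per edge, one vector of $\mathbb C^N$ per end of an edge, and one number $y$ per vertex. The map $R$ copies these coordinates to the adjacent subdomains, and $M$ averages the copies.

For $v\in\mathbb V$ and $c\in\Gamma_j$, let $a,b$ be the vectors of $v_j$ on its two edges at $c$, in counterclockwise order across $\Omega_j$. Put
$$s=s_{j,c}=(a+b)/2,\qquad t=t_{j,c}=(a-b)/2 .$$
Define the $N\times N$ matrix $K$ by $s^*Ks=\frac14\sum_{\ell=1}^N|s_\ell-s_{\ell-1}|^2$, with $s_0=0$. Its eigenvalues are $\xi_i^2$, where
$$\xi_i=\sin\frac{(2i-1)\pi}{4N+2},\qquad \frac i{3N}\le\xi_i\le\min\Big(1,\frac{2i}N\Big),\qquad 1\le i\le N.\tag{5}$$
Our reference impedance $\Lambda$ is defined by
$$\|v\|_\Lambda^2=\sum_j\Big(\sum_{e\subset\Gamma_j}\|z\|_{H^{1/2}(e)}^2+\sum_{c\in\Gamma_j}\big(s^*Ks+|t|^2+|y-s_N|^2\big)\Big),\tag{6}$$
and we set $L_0=R^*\Lambda R$.

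**Lemma 3.1.** *For all $v\in\mathbb V$, $\ \|v\|_\Lambda\simeq\min\{\|u\|_{H^1}:u\in\mathbb V(\Omega),\ Bu=v\}$.*

**Proof:** We start with a function $v$ on one edge. Put $Q(a,y)=a^*Ka+|y-a_N|^2$. Let $\tilde a$ be the step function equal to $a_\ell$ on $(r_{2\ell},r_{2\ell-2})$ and to $y$ on $(0,r_{2N})$. We claim that
$$Q(a,y)+\int_0^\delta|v-\tilde a|^2\frac{dr}r\lesssim\|v\|_{H^{1/2}(e)}^2.\tag{7}$$

Write $|v|_O^2=\iint_{O\times O}|v(r)-v(r')|^2|r-r'|^{-2}$. The interval $O_\ell=[r_{2\ell+1},r_{2\ell-3}]$ contains $I_\ell$ and $(r_{2\ell},r_{2\ell-2})$, and also $I_{\ell-1}$ if $\ell\ge2$. Jensen's inequality gives
$$\int_{O_\ell}|v-a_\ell|^2\le\frac{|O_\ell|^2}{|I_\ell|}|v|_{O_\ell}^2\lesssim r_{2\ell}\,|v|_{O_\ell}^2 .$$
So $C|v|_{O_\ell}^2$ bounds the part of the integral in (7) over $(r_{2\ell},r_{2\ell-2})$, and bounds $|a_\ell-a_{\ell-1}|^2$ if $\ell\ge2$. Also $|a_1|\lesssim\|v\|_{L^2(e)}$.

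The interval $O=[0,\hat r_{2N-1}]$ has length at most $32h$. On each of its elements, the seminorm equals the length times $|v'|$. Hence $|v(r)-y|\lesssim(r/h)|v|_O$ on $O$, which controls $|y-a_N|^2$ and the rest of the integral. These intervals have bounded overlap, so (7) follows.

Next, the definition of $f_{a,y}$ gives $\int|f_{a,y}'|^2\,r\,dr\lesssim Q(a,y)$. The trace theorem, applied to the radial function with this profile, yields $\|f_{a,y}\|_{H^{1/2}(e)}^2\lesssim Q(a,y)$. Together with (7), this shows that
$$\|v\|_{H^{1/2}(e)}^2\simeq\|z\|_{H^{1/2}(e)}^2+Q(a,y)+Q(a',y').\tag{8}$$

Now let $v\in\mathbb V$. By [7, Lem. 4.1], the squared minimum in the statement is equivalent to $\sum_j\|v_j\|_{H^{1/2}(\Gamma_j)}^2$. The trace theorem on polygons [10, Thm. 1.5.2.3] gives
$$\|v_j\|_{H^{1/2}(\Gamma_j)}^2\simeq\sum_{e\subset\Gamma_j}\|v_j\|_{H^{1/2}(e)}^2+\sum_{c\in\Gamma_j}\int_0^\delta\big|v_j|_e(r)-v_j|_{e'}(r)\big|^2\frac{dr}r,$$
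where $e,e'$ are the two edges at $c$. By (7), each integral may be replaced by $\int_0^\delta|\tilde a-\tilde b|^2dr/r=4\log(4)\,|t|^2$. We conclude with (8), since $Q(a,y)+Q(b,y)=2Q(s,y)+2Q(t,0)$ and $Q(t,0)\le2|t|^2$. $\square$

## 4. Impedance and inf-sup constant

An impedance close to $\Lambda$ is known to have a good constant $\gamma_h$. We also need a converse. For a given $q$, set
$$u=(A-\mathrm iB^*TB)^{-1}B^*q,\qquad v=Bu,\qquad \sigma=q+\mathrm iTv .$$
Then $Au=B^*\sigma$, $\ q=\sigma-\mathrm iTv$ and $Sq=\sigma+\mathrm iTv$. With the $T^{-1}$-orthogonal projector $\mathcal P=TRL^{-1}R^*$, we find $(I+\Pi S)q=2\mathcal P\sigma-2\mathrm i(I-\mathcal P)Tv$. Therefore
$$\|(I+\Pi S)q\|_{T^{-1}}^2=4\|R^*\sigma\|_{L^{-1}}^2+4[v]_T^2.\tag{9}$$
Since $\|q\|_{T^{-1}}^2=\|\sigma\|_{T^{-1}}^2+\|v\|_T^2-2\operatorname{Im}u^*Au$ and $\operatorname{Im}u^*Au\le0$, we deduce
$$\gamma_h^2\big(\|\sigma\|_{T^{-1}}^2+\|v\|_T^2\big)\le4\|R^*\sigma\|_{L^{-1}}^2+4[v]_T^2.\tag{10}$$

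The next lemma is the estimate of [7, Prop. 10.4]. We recall its proof in our notation.

**Lemma 4.1.** *If $\theta\ge1$ and $\theta^{-1}\Lambda\lesssim T\lesssim\theta\Lambda$, then $\gamma_h\gtrsim1/\theta$.*

**Proof:** By Lemma 3.1, $u=u'+u''$ with $u'$ continuous on $\Omega$ and $\|u''\|_{H^1}\lesssim[v]_\Lambda$. Apply the discrete inf-sup condition to $u'$, then (9):
$$\|u\|_{H^1}\lesssim\|R^*\sigma\|_{L_0^{-1}}+[v]_\Lambda\lesssim\sqrt\theta\,\|(I+\Pi S)q\|_{T^{-1}}.$$
On the other hand, $\|q\|_{T^{-1}}\lesssim\sqrt\theta\,(\|\sigma\|_{\Lambda^{-1}}+\|v\|_\Lambda)\lesssim\sqrt\theta\,\|u\|_{H^1}$. $\square$

The Helmholtz form is indefinite, so our converse discards a bounded number of directions. For non-negative hermitian forms, write $\Phi\preceq\Psi$ if $\Phi\le C\Psi$ on a subspace of codimension at most $C$. Such relations can be chained, added, and composed with linear maps. For HPD matrices $W_1,W_2$ and any matrix $F$ we have
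$$F^*W_2F\preceq W_1\iff FW_1^{-1}F^*\preceq W_2^{-1}.\tag{11}$$
Indeed, both sides say that at most $C$ singular values of $W_2^{1/2}FW_1^{-1/2}$ exceed $\sqrt C$.

**Lemma 4.2.** *Every impedance satisfies*
$$\text{(a) }\ \gamma_hL_0^{-1}\preceq L^{-1},\qquad\text{(b) }\ \gamma_h[\,\cdot\,]_\Lambda^2\preceq[\,\cdot\,]_T^2,\qquad\text{(c) }\ \gamma_hT\preceq\Lambda .$$

**Proof:** By (9), the map $q\mapsto(R^*\sigma,\,v+X)\in V\times\mathbb V/X$ is injective, hence bijective. We may therefore prescribe these two data, and $u$ depends linearly on them.

Require each $u_j$ to be $L^2$-orthogonal to the Neumann eigenfunctions of $\Omega_j$ with eigenvalue below $3\kappa^2$. These are boundedly many linear conditions on the data. They imply
$$\|u\|_{H^1}^2\le2\operatorname{Re}u^*Au\le2|v^*\sigma| .$$

For (a), prescribe $R^*\sigma=\phi$ and $v\in X$, say $v=Rx$. Then $v^*\sigma=x^*\phi$, and (10) gives $\|x\|_L\le2\gamma_h^{-1}\|\phi\|_{L^{-1}}$. Hence $\|u\|_{H^1}^2\le4\gamma_h^{-1}\|\phi\|_{L^{-1}}^2$. Testing $Au=B^*\sigma$ with minimal liftings of elements of $X$ gives $\|\phi\|_{L_0^{-1}}\lesssim\|u\|_{H^1}$.

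For (b), prescribe $R^*\sigma=0$ and $v\in w+X$. By (10),
$$|v^*\sigma|\le[w]_T\|\sigma\|_{T^{-1}}\le2\gamma_h^{-1}[w]_T^2,$$
while $[w]_\Lambda\le\|v\|_\Lambda\lesssim\|u\|_{H^1}$.

For (c), extend $v_j\in V_h(\Gamma_j)$ linearly to $x\in V$ as follows. At each vertex of $\Gamma_j$, give the vector $a$ of $v_j$ to all edges outside $\Gamma_j$. Set the remaining new coordinates to zero. By (6), $\|x\|_{L_0}\lesssim\|v_j\|_{\Lambda_j}$. Since $T$ is block-diagonal, $\|v_j\|_{T_j}\le\|x\|_L$. Finally (a) and (11) give $\gamma_hL\preceq L_0$, and we sum over $j$. $\square$

## 5. Spectrum of the exchange problem

**Proposition 5.1.** *There is an integer constant $C_0$ such that every impedance satisfies*
$$\lambda_i\gtrsim\gamma_h^2\,\lambda_{\min}\,(N/i)^2\quad(1\le i\le\dim V),\qquad\lambda_{C_0i}\lesssim\gamma_h^{-2}(N/i)^2\quad(1\le i\le N).$$

**Proof:** *Lower bound.* Fix an interior vertex $c$ where at least three subdomains meet. For an edge $e$ ending at $c$, let $H_e:V\to\mathbb C^N$ extract the vector attached to that end.

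The sum $\sum_jt_{j,c}$ around $c$ telescopes to zero on $X$. Hence $|\sum_jt_{j,c}(v)|\lesssim[v]_\Lambda$ for all $v\in\mathbb V$. Apply this to $v=(0,\dots,R_jx,\dots,0)$, for which $[v]_T\le\|x\|_L$. Lemma 4.2(b) gives $\gamma_h|t_{j,c}(Rx)|^2\preceq\|x\|_L^2$.

For two edges $e,e'$ at $c$, the vector $(H_e-H_{e'})x$ is a sum of terms $\pm2t_{j,c}(Rx)$. So (11) yields
$$(H_e-H_{e'})L^{-1}(H_e-H_{e'})^*\preceq\gamma_h^{-1}I.\tag{12}$$

Fix $e$, shared by $\Gamma_1$ and $\Gamma_2$ say. For $j=1,2$ choose an edge $e_j$ at $c$ that is not in $\Gamma_j$, and put $F_j=H_e-H_{e_j}$. The columns of $H_{e_j}^*$ are supported on nodes inside $e_j$, so $R_jF_j^*=R_jH_e^*$. Likewise $R_jH_e^*=0$ for $j>2$. Since all terms of (1) are non-negative,
$$H_ePH_e^*\le F_1PF_1^*+F_2PF_2^* .$$
We have $P\ge\lambda_{\min}L^{-1}$ everywhere, and $P\le\lambda_iL^{-1}$ on a subspace of codimension $i-1$. Combining these facts with Lemma 4.2(a) and (12), we get
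$$\gamma_h\lambda_{\min}\,\psi^*H_eL_0^{-1}H_e^*\psi\lesssim\lambda_i\gamma_h^{-1}|\psi|^2\tag{13}$$
on a subspace of $\mathbb C^N$ of codimension less than some integer $i'\lesssim i$.

If $i'>N$, the claim follows from $\lambda_i\ge\lambda_{\min}$ and $\gamma_h\le2$. Otherwise the subspace contains a unit vector $\psi$ spanned by the first $i'$ eigenvectors of $K$. Let $x\in V$ carry $\psi$ on every edge at $c$, the value $\psi_N$ at $c$, and no other non-zero coordinate. Then $\psi^*H_ex=1$ and $\|x\|_{L_0}^2\lesssim\psi^*K\psi\le\xi_{i'}^2$. Thus $\psi^*H_eL_0^{-1}H_e^*\psi\gtrsim(N/i)^2$, and (13) proves the lower bound.

*Upper bound.* For $v\in\mathbb V$, let $\tilde v$ be its component $\Lambda$-orthogonal to $X$. Then
$$\|\tilde v\|_\Lambda=[v]_\Lambda,\qquad (I-RM)v=(I-RM)\tilde v .$$
Require all vectors $s$ of $\tilde v$ to be orthogonal to the first $i-1$ eigenvectors of $K$. This amounts to at most $Ci$ linear conditions. By (6), all coordinates of $\tilde v$ then satisfy
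$$\|z\|_{H^{1/2}(e)}+|a|+|b|+|y|\lesssim\xi_i^{-1}[v]_\Lambda .$$
Averaging preserves such a bound, so $\|(I-RM)v\|_\Lambda\lesssim\xi_i^{-1}[v]_\Lambda$. By Lemma 4.2(c) and (b),
$$\|Mv\|_L\le\|v\|_T+\|(I-RM)v\|_T\lesssim\gamma_h^{-1}\xi_i^{-1}\|v\|_T$$
on a subspace of codimension less than $C_0i$. The min-max principle and (5) conclude the proof. Note that $C_0N\le\dim V$ for small $h$. $\square$

In particular $\sqrt{\lambda_1/\lambda_{\min}}\gtrsim\gamma_h|\log h|$. The right-hand side of (4) is at most $1/16$, so by Bernoulli's inequality criterion (4) forces $k\gtrsim\gamma_h|\log h|$, whatever the impedance.

What actually slows PCG down is the number of distinct scales in the spectrum. Put $\beta=100$. A *chain of length $l$* is a list of eigenvalues $\mu_1,\dots,\mu_l$ of $PL$ with $\mu_i\ge\beta^3\mu_{i+1}$.

**Lemma 5.2.** *If $k\ge1$ and there is no chain of length $k+1$, then $\gamma_h\lesssim|\log h|^{-1/(2k-1)}$.*

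**Proof:** Consider the list $\lambda_{C_0},\lambda_{2C_0},\dots,\lambda_{NC_0},\lambda_{\min}$. By Proposition 5.1 and $\lambda_{\min}\ge1$, consecutive terms have ratio at most $C\gamma_h^{-4}$, while $\lambda_{C_0}/\lambda_{\min}\gtrsim\gamma_h^2N^2$.

Put $\mu_1=\lambda_{C_0}$. As long as possible, let $\mu_{i+1}$ be the first term of the list not exceeding $\beta^{-3}\mu_i$. Then $\mu_i/\mu_{i+1}\le C\beta^3\gamma_h^{-4}$. The process stops at an index $l\le k$ with $\mu_l<\beta^3\lambda_{\min}$. Hence
$$\gamma_h^2N^2\lesssim\beta^3(C\beta^3\gamma_h^{-4})^{k-1},$$
so that $\gamma_h^{4k-2}\le C^kN^{-2}$ with a larger $C$. $\square$

## 6. Impedances with prescribed spectrum

Proposition 5.1 leaves each eigenvalue a margin $\gamma_h^{\pm2}$. We now show that this margin can be used. We need an elementary fact about matrix means.

**Lemma 6.1.** *Let $\hat K\le\hat L$ be HPD matrices and $\chi\in\{1/4,1/2\}$. There are HPD matrices $K_\chi\simeq\hat K$ and $G_\chi\simeq\hat L$ such that*
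$$\chi K_\chi+(1-\chi)G_\chi=\hat L,\qquad\chi K_\chi^{-1}+(1-\chi)G_\chi^{-1}=\hat K^{-1}.$$

**Proof:** After congruence by $\hat K^{-1/2}$ we may assume $\hat K=I$. We take $K_\chi$ and $G_\chi$ to be functions of $\hat L$, so it suffices to treat a scalar $\hat L\ge1$. There is a unique $\varrho\ge1$ with
$$(\chi+(1-\chi)\varrho)\,(\chi+(1-\chi)/\varrho)=\hat L .$$
Put $K_\chi=\chi+(1-\chi)/\varrho$ and $G_\chi=\varrho K_\chi$. Both identities hold, with $\chi\le K_\chi\le1$ and $\hat L\le G_\chi\le\hat L/(1-\chi)$. $\square$

**Proposition 6.2.** *Let $\theta\ge1$, and let $\mu_1,\dots,\mu_N\in\{1\}\cup[2,\infty)$ satisfy $\theta^{-1}\le\xi_i\sqrt{\mu_i}\le\theta$. There is an impedance with $\gamma_h\gtrsim1/\theta$ and the following properties.*

*(a) If the partition has low valence, the spectrum of $PL$ is $\{1,\mu_1,\dots,\mu_N\}$.*

*(b) For any valence, if the $\mu_i$ take $l$ distinct values, then $PL$ has at most $Cl$ distinct eigenvalues. If they all equal $1$, then $PL=I$.*

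**Proof:** *Construction.* In an orthonormal eigenbasis of $K$, set
$$\hat K=\operatorname{diag}(\xi_i/\sqrt{\mu_i}),\qquad\hat G=\operatorname{diag}(\xi_i\sqrt{\mu_i}).$$
Then $\theta^{-1}K\le\hat K\le\theta K$ and $\theta^{-1}I\le\hat G\le\theta I$.

Let $U$ be the span of the eigenvectors with $\mu_i\ge2$, and let $\omega$ be the orthogonal projection of $(0,\dots,0,1)^\top$ onto $U$. Put
$$\tau=1/(2\theta),\qquad\hat L=\hat G-\chi\tau\,\omega\omega^* .$$
On $U^\perp$ we have $\hat L=\hat G=\hat K$. On $U$ we have $\hat G\ge\hat L\ge\hat G/2\ge\hat K$. So Lemma 6.1 applies, and gives $K_\chi\simeq\hat K$ and $G_\chi\simeq\hat G$.

Take $\chi=1/4$ at interior vertices where three subdomains meet, and $\chi=1/2$ at all other vertices. Define
$$\|v\|_T^2=\sum_j\Big(\sum_{e\subset\Gamma_j}\|z\|_{H^{1/2}(e)}^2+\sum_{c\in\Gamma_j}\big(s^*K_\chi s+t^*G_\chi t+\tau|y-\omega^*s|^2\big)\Big).\tag{14}$$

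*Inf-sup constant.* The number $|s_N-\omega^*s|$ is at most the norm of the component of $s$ in $U^\perp$, where $\xi_i\ge1/\theta$. Its square is therefore at most $\theta\,s^*\hat Ks$, and at most $\theta^2s^*Ks$. It follows that
$$\tau|y-\omega^*s|^2\le\theta\big(|y-s_N|^2+s^*Ks\big),\qquad|y-s_N|^2\le4\theta\big(\tau|y-\omega^*s|^2+s^*\hat Ks\big).$$
Thus $\theta^{-1}\Lambda\lesssim T\lesssim\theta\Lambda$, and Lemma 4.1 gives $\gamma_h\gtrsim1/\theta$.

*Spectrum.* In our coordinates, $T$, $R$ and $M$ split into one block per edge and one per vertex. On an edge block all copies of $z$ carry the same norm, so $PL=I$.

Consider an interior vertex with $m$ subdomains, and number its sectors and edges by $j\in\mathbb Z/m\mathbb Z$. Then $R$ and $M$ act by
$$(a_j,b_j,y_j)=(x_j,x_{j+1},y)\qquad\text{and}\qquad x_j=\tfrac12(a_j+b_{j-1}),\quad y=\tfrac1m\textstyle\sum_jy_j .$$
This block is invariant under cyclic shifts, although the mesh and the angles need not be. We can therefore diagonalize over the sectors, as is done for symmetric cross-points in [8].

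Take all coordinates proportional to $\exp(2\mathrm ij\varphi)$, with $\varphi\in\{0,\pi/m,\dots,(m-1)\pi/m\}$. On the amplitudes, $R$ and $M$ become
$$(s,t)=\exp(\mathrm i\varphi)\,(x\cos\varphi,\,-\mathrm ix\sin\varphi),\qquad x=\exp(-\mathrm i\varphi)\,(s\cos\varphi+\mathrm it\sin\varphi).$$
If $\varphi=0$, then $RM$ maps $(s,t,y)$ to $(s,0,y)$. This projection is $T$-orthogonal, so $PL=I$.

If $\varphi\ne0$, then $Rx$ has $y=0$ and $M$ ignores $y$. Using (2), and omitting a factor $m$ that cancels in $PL$, we obtain the blocks
$$L_\varphi=\cos^2\!\varphi\,(K_\chi+\tau\omega\omega^*)+\sin^2\!\varphi\,G_\chi,\qquad P_\varphi=\cos^2\!\varphi\,K_\chi^{-1}+\sin^2\!\varphi\,G_\chi^{-1}.\tag{15}$$

At a boundary vertex with $m$ sectors, glue these sectors to a mirror copy. The form (14) is even in $t$. So the block is the restriction, to reflection-invariant elements, of an interior block with $2m$ sectors and $\chi=1/2$. Its spectrum is contained in that of the larger block.

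For low valence, only blocks with two, three or four sectors occur. For $\varphi\ne0$, the number $\cos^2\varphi$ then equals $0$ or $\chi$. In the first case $P_\varphi L_\varphi=I$. In the second, Lemma 6.1 gives
$$P_\varphi L_\varphi=\hat K^{-1}\hat G=\operatorname{diag}(\mu_i).$$
The second case does occur, at the interior cross-point. This proves (a).

For (b), perform the congruence by $\hat K^{-1/2}$, which preserves the spectrum of $P_\varphi L_\varphi$, and keep the same names for the transformed objects. Now $\hat G=\operatorname{diag}(\mu_i)$, and $K_\chi,G_\chi$ are functions of $\hat L$. The space $Y=\operatorname{span}\{\hat G^n\omega:n\ge0\}$ has dimension at most $l$. Both $Y$ and $Y^\perp$ are invariant under the matrices in (15), and on $Y^\perp$ these matrices are functions of $\hat G$. Each of the boundedly many blocks thus has at most $2l$ distinct eigenvalues.

If all $\mu_i=1$, then $\omega=0$ and $K_\chi=G_\chi$, so $P_\varphi L_\varphi=I$ for every $\varphi$. $\square$

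## 7. Cost of a single exchange

The next lemma says that, for a suitable error, PCG moves down a chain by one eigenvalue per step. It allows a perturbation of the error, which will let us handle recycling. Given a chain $\mu_1,\dots,\mu_l$ with $L$-orthonormal eigenvectors $w_i$, put
$$d_\star=\sum_{i=1}^l\beta^iw_i .$$

**Lemma 7.1.** *Let $m\ge0$, $k\ge1$ and $m+k\le l$. If $d=L^{-1}b-x_0$ satisfies $\|d-d_\star\|_L\le\beta^{m+1}/2$, then*
$$\|\mathrm{PCG}_k(x_0,b)-x_0\|_L\le2\beta^{m+k}.$$

**Proof:** The correction has the form $w=PL\,\psi(PL)d$ with $\deg\psi<k$. It is an orthogonal projection of $d$, so $\|w\|_L^2=d^*Lw$.

Put $m'=m+k$ and $d_i=w_i^*Ld$. For $i>m$ we have $\frac12\beta^i\le|d_i|\le\frac32\beta^i$. Since $|\mu_i\psi(\mu_i)d_i|\le\|w\|_L$, we get
$$|\psi(\mu_i)|\le\frac{2\|w\|_L}{\beta^{m'}\mu_{m'}}\,\beta^{-2(m'-i)}\qquad(m<i\le m').$$
On $[0,\mu_{m'}]$, the Lagrange polynomials of these $k$ nodes are bounded by
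$$\prod_{j\ne i}\frac{\mu_j}{|\mu_j-\mu_i|}\le\prod_{n\ge1}(1-\beta^{-3n})^{-1}\le2 .$$
Hence $|\psi|\le5\|w\|_L/(\beta^{m'}\mu_{m'})$ on that interval.

The vector $d'=d-\sum_{i>m'}d_iw_i$ satisfies
$$\|d'\|_L\le\tfrac12\beta^{m+1}+\Big(\sum_{i\le m'}\beta^{2i}\Big)^{1/2}\le1.6\,\beta^{m'} .$$
Therefore
$$\|w\|_L^2\le\|d'\|_L\|w\|_L+\sum_{i>m'}\mu_i|\psi(\mu_i)||d_i|^2\le\Big(1.6+\frac{45}4\sum_{n\ge1}\beta^{-n}\Big)\beta^{m'}\|w\|_L,$$
and the bracket is less than $2$. $\square$

Let $k(T)$ be the least number of PCG steps that halves the $L$-norm of every initial error.

**Theorem 7.2.** *Under the assumptions of Section 1, the following holds for every $k\ge1$.*

*(a) Every impedance with $k(T)\le k$ satisfies $\gamma_h\lesssim|\log h|^{-1/(2k-1)}$.*

*(b) There is an impedance with $\gamma_h\gtrsim|\log h|^{-1/(2k-1)}$ for which PCG is exact after at most $Ck$ steps. It is exact after $k$ steps if the partition has low valence or if $k=1$.*

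**Proof:** Suppose there is a chain of length $k+1$. Lemma 7.1 with $m=0$ and $d=d_\star$ bounds the correction by $2\beta^k\le\|d_\star\|_L/50$, so $k(T)>k$. Hence (a) follows from Lemma 5.2.

For (b), put $\theta=\max(2,(3N)^{1/(2k-1)})$. By (5), $1\le1/\xi_i\le\theta^{2k-1}$. So there are integers $l_i\in\{0,\dots,k-1\}$ with
$$\theta^{2l_i-1}\le1/\xi_i\le\theta^{2l_i+1}.$$
Apply Proposition 6.2 with $\mu_i=\theta^{4l_i}$. For low valence, or for $k=1$, the spectrum of $PL$ lies in $\{1,\theta^4,\dots,\theta^{4(k-1)}\}$. In general it has at most $Ck$ points. PCG is exact after as many steps as there are distinct eigenvalues. $\square$

The case $k=1$ measures what is lost by keeping the local exchange $\Pi_{\rm loc}=2RM-I$, which swaps the two values at each interface node [4, §9].

**Corollary 7.3.** *The supremum of $\gamma_h$ over all impedances with $\Pi=\Pi_{\rm loc}$ is $\simeq1/|\log h|$.*

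**Proof:** The identity $\Pi=\Pi_{\rm loc}$ means that the projector $RM$ is $T$-orthogonal, that is, has $T$-norm one. This is equivalent to $\lambda_1=1$, hence to $PL=I$. Now apply Theorem 7.2 with $k=1$, noting that the impedance built there has $PL=I$. $\square$

Impedances that are not tuned in this way still do better than the condition number suggests.

**Proposition 7.4.** *For every impedance and every $\epsilon\in(0,1)$, PCG reduces every error by the factor $\epsilon$ within $C\gamma_h^{-1}|\log h|^{1/2}\log(2/\epsilon)$ steps. If the partition has low valence, some impedance has $\gamma_h\gtrsim1$ and $k(T)\gtrsim|\log h|^{1/2}$.*

**Proof:** By a theorem of Greenbaum [9], the worst reduction factor after $k$ steps equals $\min_\psi\max_i|\psi(\lambda_i)|$, where $\deg\psi\le k$ and $\psi(0)=1$.

For the upper bound we treat the large eigenvalues as outliers, as in [1]. Put $i=\lceil\sqrt N\rceil$. The polynomial $\prod_{j<C_0i}(1-\lambda/\lambda_j)$ vanishes at the first $C_0i-1$ eigenvalues and is bounded by one at the others. Multiply it by the normalized Chebyshev polynomial of $[1,\lambda_{C_0i}]$ of degree $\lceil\lambda_{C_0i}^{1/2}\log(2/\epsilon)\rceil$. The product is at most $\epsilon$ on the spectrum. Its degree is as claimed, since $\lambda_{C_0i}\lesssim\gamma_h^{-2}N$ by Proposition 5.1.

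For the example, put $k=\lfloor\sqrt N\rfloor$ and
$$\zeta_j=1+4k^2\sin^2\frac{j\pi}{2k},\qquad0\le j\le k .$$
For $1\le j\le k$, the integers $\lfloor N/j\rfloor$ are distinct, $\zeta_j\ge2$ and $\zeta_j\simeq j^2$. Set $\mu_{\lfloor N/j\rfloor}=\zeta_j$, and $\mu_i=2/\xi_i^2$ for the other indices. Proposition 6.2 applies with $\theta\simeq1$.

The spectrum then contains all the $\zeta_j$, which are the Chebyshev alternation points of $[1,1+4k^2]$. So the worst reduction factor after $k$ steps is at least
$$1/\cosh\big(k\operatorname{arcosh}(1+\tfrac1{2k^2})\big)\ge1/\cosh1>1/2 .\qquad\square$$

## 8. Convergence analysis with recycling

Iteration (3) does not need each exchange to be accurate, since it carries information from one solve to the next. It remains to show that this does not get around the lower bound. Put
$$q^{(\infty)}=(I+\Pi S)^{-1}g,\qquad p^{(\infty)}=L^{-1}R^*Sq^{(\infty)} .$$
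We say that (3) *gains one digit in $n$ iterations* if, for all $g$, $q^{(0)}$ and $p^{(0)}$,
$$\|q^{(n)}-q^{(\infty)}\|_{T^{-1}}\le\tfrac1{10}\big(\|q^{(0)}-q^{(\infty)}\|_{T^{-1}}+\|p^{(0)}-p^{(\infty)}\|_L\big).\tag{16}$$
Geometric convergence with mesh-independent constants implies (16) for some $n$ independent of $h$.

**Theorem 8.1.** *Under the assumptions of Section 1, the following holds.*

*(a) Let $T$ be any impedance, $\alpha\in(0,1)$ and $k,n\ge1$. If (3) gains one digit in $n$ iterations, then*
$$6^{-n}\le\gamma_h\lesssim|\log h|^{-1/(2nk-1)},\qquad\text{and hence}\qquad n^2k\gtrsim\log|\log h| .$$

*(b) There are an impedance and $k\lesssim\log|\log h|$ for which every exchange in (3) is exact and, with $\alpha=1/2$, one digit is gained in $n\lesssim1$ iterations.*

*(c) Fix $\alpha\in(0,1)$ and $\gamma_\star\in(0,2]$. There is $C_\star$, independent of $h$ and $T$, such that (3) gains one digit in at most $C_\star$ iterations whenever $\gamma_h\ge\gamma_\star$ and $k\ge C_\star|\log h|^{1/2}$.*

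**Proof:** We omit the subscripts of the norms: $q$ and $g$ are measured with $T^{-1}$, and elements of $V$ with $L$. Recall that $\|TRp\|=\|p\|$ and $\|L^{-1}R^*Sq\|\le\|q\|$.

(a) Take $q^{(0)}=0$ and put $\eta_\nu=\|q^{(\nu)}\|+\|p^{(\nu)}-p^{(0)}\|$. The second line of (3) gives
$$\eta_{\nu+1}\le3\eta_\nu+3\|p^{(\nu+1)}-p^{(\nu)}\|+\|g-2TRp^{(0)}\|.\tag{17}$$
The initial error $d^{(\nu)}=L^{-1}R^*Sq^{(\nu)}-p^{(\nu)}$ of the $\nu$-th PCG solve satisfies
$$\|d^{(\nu)}+p^{(0)}\|\le\eta_\nu.\tag{18}$$

First let $p^{(0)}=0$ and let $g$ be arbitrary. A PCG correction is no larger than the initial error, so $\eta_{\nu+1}\le6\eta_\nu+\|g\|$ and $\|q^{(n)}\|\le6^n\|g\|/5$. By (16), $\|q^{(n)}\|\ge\frac45\|q^{(\infty)}\|$. Hence $\gamma_h\ge6^{-n}$.

Next suppose that there is a chain of length $nk+1$. Choose
$$p^{(0)}=-d_\star,\qquad g=2TRp^{(0)} .$$
We claim that $\eta_\nu\le7\beta^{\nu k}$ for $0\le\nu\le n$. This is clear for $\nu=0$. If it holds for some $\nu<n$, then (18) lets us apply Lemma 7.1 with $m=\nu k$. So (17) gives
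$$\eta_{\nu+1}\le21\beta^{\nu k}+6\beta^{(\nu+1)k}\le7\beta^{(\nu+1)k},$$
which proves the claim. In particular $\|q^{(n)}\|\le0.07\,\|d_\star\|$.

However, $\|d_\star\|=\|g\|/2\le\|q^{(\infty)}\|$. The left-hand side of (16) is thus at least $0.93\,\|q^{(\infty)}\|$, while the right-hand side is at most $0.3\,\|q^{(\infty)}\|$. So no such chain exists, and Lemma 5.2 gives the upper bound on $\gamma_h$. Comparing the two bounds yields
$$\log|\log h|\le(2nk-1)(\log C+n\log6)\lesssim n^2k .$$

(b) Since $\Pi S$ is a contraction, expanding the squares gives, as in [7, Thm. 9.2],
$$\|((1-\alpha)I-\alpha\Pi S)q\|^2\le\|q\|^2-\alpha(1-\alpha)\|(I+\Pi S)q\|^2 .$$
The iteration with exact exchange therefore contracts by the factor $(1-\alpha(1-\alpha)\gamma_h^2)^{1/2}$. Apply Theorem 7.2(b) with the integer $\lceil\log|\log h|\rceil$. It gives $\gamma_h\gtrsim1$ and an exact exchange in at most $C\log|\log h|$ steps.

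(c) We use a pair of coupled inequalities, in the manner of [6, §7]. Put
$$\rho=(1-\alpha(1-\alpha)\gamma_\star^2)^{1/2},\qquad\eta=(1-\rho)/2,\qquad\epsilon=\eta/6 .$$
By Proposition 7.4, each PCG solve reduces its error by the factor $\epsilon$ once $C_\star$ is large enough. The errors $E_n=\|q^{(n)}-q^{(\infty)}\|$ and $E_n'=\|p^{(n)}-p^{(\infty)}\|$ then satisfy
$$E_{n+1}\le\rho E_n+2\epsilon(E_n+E_n'),\qquad E_{n+1}'\le E_n+\epsilon(E_n+E_n').$$
It follows that $E_{n+1}+\eta E_{n+1}'\le(1-\eta/2)(E_n+\eta E_n')$. This proves (16) for some $n$ depending only on $\alpha$ and $\gamma_\star$. $\square$
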